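\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}_\alpha}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\er}{\mathfrak{e}}
\newcommand{\tw}{\tilde w}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
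\newcommand{\BBP}{\lambda_{\mathrm{BBP}}}

\begin{document}
\title{Gradient Descent Misses the BBP Threshold\\ in Restricted Boltzmann Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Restricted Boltzmann Machine (RBM) trained on $n=\alpha d$ samples of the spiked covariance model has been expected to find the spike as soon as principal component analysis does, that is, above the BBP threshold. We prove that this is false for Gradient Descent (GD) from a random start, on the time scale $\log d$ on which the power method succeeds. Take $\alpha\ge3$, any fixed number of hidden units, and initial weights of constant or polynomially small norm. Then there is an interval of signal strengths above the BBP threshold in which the overlap stays polynomially small for $A\log d$ steps, however large $A$ is. We also measure the gap. With one hidden unit and the standard initialization, a weak spike costs GD $(8+o(1))d$ more samples than it costs principal component analysis. For initial norm $d^{-b}$ with $b$ large, we find the exact threshold for any number of hidden units. The cause of the gap is that GD fits the noise and becomes marginally stable. We prove this for the noiseless algorithm, without any hypothesis of convexity, convergence or replica symmetry.
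\end{abstract}

\section{Introduction}
The RBM is one of the few generative networks whose training can be studied exactly. Xu, Krzakala and Zdeborov\'a \cite{XKZ} showed that, with finitely many hidden units, its likelihood reduces to that of a multi-index model. For spiked data they described any fixed number of steps of Approximate Message Passing (AMP) and of GD. By linearizing AMP at zero weights they obtained the BBP threshold \cite{BBP}. They expected, with numerical support, that GD has the same threshold.

A finite-time theory cannot test this expectation. A random start has overlap $d^{-1/2}$ with the spike, and amplifying it takes order $\log d$ steps. Meanwhile the origin is unstable in a positive fraction of all directions, so GD leaves the linear regime and enters a rough part of the landscape. Whether it learns is decided there. The usual error bounds grow exponentially with time, and no convexity is available to improve them. We follow the dynamics through this phase, up to any multiple of $\log d$.

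\paragraph{Main results ---}
\begin{itemize}[noitemsep,leftmargin=2em]
\item[i)] GD fails in a non-empty interval of signal strengths above the BBP threshold, for every fixed number of hidden units and every polynomial scale of initialization (Theorem \ref{thm:fail}).
\item[ii)] We determine the size of the gap in two regimes (Theorems \ref{thm:gap} and \ref{thm:rec}, Corollary \ref{cor}). With one hidden unit and the standard initialization, a spike of strength $\lambda\to0$ requires $\alpha=\lambda^{-4}+8+o(1)$, against $\lambda^{-4}$ for the spectral method. With initial norm $d^{-b}$ and $b$ large, the threshold solves an explicit equation, and it approaches the BBP threshold only as $b\to\infty$.
\item[iii)] While it fails, GD is marginally stable: at almost all late times the edge of the Hessian's bulk spectrum is at zero (Theorem \ref{thm:marg}).
\end{itemize}
The EM algorithm for a symmetric mixture of two Gaussians is a special case, so these conclusions apply to it too.

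\paragraph{Related works ---}
That glassy relaxation ends in marginal states is a classical prediction of physics \cite{CK}. The idea that GD recovers a signal when the Hessian of these states develops an outlier is due to \cite{SM19,SM20}; see also \cite{BBC}. It guides our definitions, but those analyses of the dynamics are not rigorous. The closest rigorous work is by Montanari and Wang \cite{MW}. They locate the outlier transition after a fixed number of GD steps in supervised multi-index models, and leave its link with logarithmic times open. Results related to marginality are known for Langevin dynamics of spherical spin glasses on dimension-free time scales \cite{Sel,HS}.

Dynamical mean-field theory is rigorous on bounded time intervals \cite{CCM,GTM}. Longer horizons have been reached for large $n/d$ \cite{Han} and under a local strong convexity hypothesis \cite{Frozen}. Randomly initialized EM was analyzed in \cite{WZ} for $n\gtrsim d\log^3d$. Randomly initialized AMP does reach the spectral threshold in $\mathbb Z_2$ synchronization \cite{LFW} and in phase retrieval \cite{CSX}. As in \cite{LFW}, we use Gaussian conditioning \cite{Bol,BM} to split the iterates into a mean-field part and a residual. The new ingredients are a way to control this residual when there is no spectral gap, and two inequalities that force marginality.

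\section{Settings}
We observe $n=\lfloor\alpha d\rfloor$ independent samples
\[
\bx_\mu=\lambda u_\mu v+\boldsymbol z_\mu,\qquad u_\mu\sim P_u,\quad \boldsymbol z_\mu\sim\mathcal N(0,I_d),\quad \|v\|=1 .
\]
The BBP threshold is $\BBP=\alpha^{-1/4}$. Above it, the power method finds a vector correlated with $v$ in $O(\log d)$ steps.

The RBM has $k$ hidden units with values $\pm1$, no biases, and weights $\Theta=(\theta^1,\dots,\theta^k)\in\R^{d\times k}$. Its objective is
\begin{equation}\label{eq:L}
\mathcal L(\Theta)=\frac1n\sum_{\mu=1}^n\sum_{i=1}^k\log\cosh\ip{\bx_\mu}{\theta^i}-\log\Big(2^{-k}\sum_{h\in\{\pm1\}^k}e^{\|\Theta h\|^2/2}\Big).
\end{equation}
This is the effective log-likelihood of \cite{XKZ}, divided by $n$, with $\Theta=W/\sqrt d$. For Gaussian visible units it is the exact log-likelihood up to a constant. GD on $-\mathcal L$ with step $\eta$ reads
\begin{equation}\label{eq:GD}
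\theta^i_{t+1}=(1-\eta)\theta_t^i+\frac\eta n\sum_\mu\bx_\mu\tanh\ip{\bx_\mu}{\theta^i_t}-\eta\sum_{j\ne i}S^{ij}_t\theta_t^j ,
\end{equation}
where $S_t^{ij}$ is the mean of $h_ih_j$ under the weights $e^{\|\Theta_th\|^2/2}$. For $k=\eta=1$ and $u_\mu=\pm1$ this is EM for the mixture of $\mathcal N(\pm\lambda v,I_d)$.

The initial vectors $\theta_0^i\sim\mathcal N(0,\bar q\,d^{-1-2b}I_d)$ are independent of each other and of the data, with $\bar q>0$ and $b\ge0$. Their norm is of order $d^{-b}$. The standard initialization, as in \cite{XKZ}, is $b=0$. The following is assumed throughout.

\begin{assumption}\label{ass}
We have $\alpha\ge3$. The law $P_u$ is symmetric, has variance one, and is bounded or Gaussian. The step satisfies $0<\eta\le1$ if $k=1$, and $0<\eta\le1/(8+2\bar q)$ if $k\ge2$.
\end{assumption}

All parameters are fixed as $d\to\infty$. ``With high probability'' means with probability tending to one.

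\section{Marginal states and thresholds}\label{sec:thr}
Up to a term of rank at most $k$, the Hessian of $\mathcal L$ in $\theta^i$ at time $t$ is
\begin{equation}\label{eq:hess}
\frac1n\sum_\mu D_\mu\bx_\mu\bx_\mu^\top-I,\qquad D_\mu=1-\tanh^2\ip{\bx_\mu}{\theta_t^i}.
\end{equation}
Let $\hat\nu^i_t$ be the empirical law of the $D_\mu$. Put $\bar\chi=0.95$. For a law $\nu$ on $[0,1]$ and $D\sim\nu$, define
\[
\kappa_\nu(\chi)=\E\frac{D}{1-\chi D},\qquad
e_\lambda(\nu)=\min_{0<\chi\le\bar\chi}\Big\{\kappa_\nu(\chi)+\max\Big(\frac1{\alpha\chi},\lambda^2\kappa_\nu(\chi)\Big)\Big\},\qquad
\rho_\lambda(\nu)=1-\eta+\eta e_\lambda(\nu).
\]
If the $D_\mu$ were independent of the data and the minimizers interior, $e_0-1$ would be the bulk edge of \eqref{eq:hess} and $e_\lambda-1$ its top eigenvalue. The proofs do not use this interpretation. The distance $\dist(\nu,\nu')=\sup_{\chi\le\bar\chi}|\kappa_\nu(\chi)-\kappa_{\nu'}(\chi)|$ metrizes weak convergence, and $e_\lambda$ is Lipschitz for it.

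\paragraph{The glassy phase ---}
The set $\cS$ of \emph{marginal laws} consists of the laws $\nu$ such that $e_0(\nu)=1$ and $\nu$ is the law of
\begin{equation}\label{eq:S}
1-\tanh^2(\sqrt q\,G+U)\quad\text{for some}\quad q\in[0,3],\quad G\sim\mathcal N(0,1),\quad \E U^2\le q/\alpha .
\end{equation}
Here $U$ may depend on $G$. Set
\[
\lambda_c(\nu)=\sup\{\lambda:e_\lambda(\nu)=1\},\qquad \lambda_-=\inf_{\cS}\lambda_c,\qquad\lambda_+=\sup_{\cS}\lambda_c .
\]
The numbers $\lambda_\pm$ depend only on $\alpha$.

\begin{theorem}\label{thm:gap}
The set $\cS$ is non-empty and compact, and $\BBP<\lambda_-\le\lambda_+<\infty$. As $\alpha\to\infty$,
\[
\lambda_\pm^{-4}=\alpha-8+o(1).
\]
\end{theorem}

\paragraph{The linear phase ---}
Near the origin $D_\mu\approx1$. We have $e_0(\delta_1)=(1+\alpha^{-1/2})^2$, and $e_\lambda(\delta_1)=(1+\lambda^2)(1+\frac1{\alpha\lambda^2})$ for $\lambda\ge\BBP$. Write $\rho^\circ_\lambda=\rho_\lambda(\delta_1)$ and
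\[
t_0=\Big\lfloor\frac{b\log d}{\log\rho_0^\circ}\Big\rfloor,\qquad
\zeta=\frac12-b\Big(\frac{\log\rho^\circ_\lambda}{\log\rho^\circ_0}-1\Big).
\]
The linear phase lasts about $t_0$ steps and, if $\zeta>0$, ends with overlap about $d^{-\zeta}$. For $b>0$ let $\lambda_b$ be the solution of $\zeta=0$, that is, of $\rho_\lambda^\circ=(\rho_0^\circ)^{1+1/(2b)}$. For $b=0$ put $\lambda_b=\infty$. Then $\lambda_b>\BBP$, and $\lambda_b\downarrow\BBP$ as $b\to\infty$.

\section{Main theorems and technical results}

\paragraph{Failure above the BBP threshold ---}
By Theorem \ref{thm:gap}, the next result covers a non-empty interval of values $\lambda>\BBP$.

\begin{theorem}\label{thm:fail}
Let $k\ge1$, $b\ge0$, $\lambda\le\lambda_-$ and $\lambda<\lambda_b$, so that $\zeta>0$. For all $A,\epsilon>0$, with high probability, the projection of $v$ on the span of $\theta_t^1,\dots,\theta_t^k$ has norm at most $d^{-\zeta+\epsilon}$ for every $t\le A\log d$.
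\end{theorem}

For the standard initialization $\zeta=1/2$. Up to a factor $d^{o(1)}$, the trained weights are then no better than random ones.

\paragraph{Recovery ---}
We say that \emph{GD recovers the spike} if there are $A,c>0$ such that, with high probability, some $i\le k$ and $t\le A\log d$ satisfy $|\ip v{\theta_t^i}|\ge c$ and $\|\theta_t^i\|\le1/c$.

\begin{theorem}\label{thm:rec}
GD recovers the spike in each of the following cases:
\begin{itemize}[noitemsep]
\item[(i)] $k\ge1$, $b>1/2$ and $\lambda>\lambda_b$;
\item[(ii)] $k=1$, $b=0$ and $\lambda>\lambda_+$.
\end{itemize}
\end{theorem}

Theorems \ref{thm:gap}--\ref{thm:rec} immediately give two sharp statements.

\begin{corollary}\label{cor}
(a) Let $k=1$, $b=0$ and $\epsilon>0$. For all small enough $\lambda>0$, GD recovers the spike if $\alpha\ge\lambda^{-4}+8+\epsilon$, and does not if $\alpha\le\lambda^{-4}+8-\epsilon$.

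(b) Let $k\ge1$, and let $b>1/2$ be large enough that $\lambda_b\le\lambda_-$. GD recovers the spike if $\lambda>\lambda_b$, and does not if $\lambda<\lambda_b$.
\end{corollary}

\paragraph{Marginal stability ---}
The next theorem describes where GD goes when it fails. It includes pure noise, $\lambda=0$.

\begin{theorem}\label{thm:marg}
Under the conditions of Theorem \ref{thm:fail}, for all $A,\epsilon>0$ there is $C$ such that, with high probability,
\[
\sum_{s=t_0}^t\dist(\hat\nu_s^i,\cS)\le\epsilon t+C\qquad\text{for all }i\le k\text{ and }t_0\le t\le A\log d .
\]
\end{theorem}

Given the matrix--vector products used by GD, the data matrix is a perturbation of rank $O(\log d)$ of an independent Gaussian matrix. The bulk spectrum of \eqref{eq:hess} therefore follows the Marchenko--Pastur law associated with $\hat\nu_t^i$, shifted by $-1$. For a law in $\cS$ its right edge is exactly zero \cite{SC}.

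\paragraph{Ideas of the proof ---}
Because $\tanh$ is increasing, all mean-field response functions are non-negative. Because it is odd, the correlation function solves a linear equation with non-negative coefficients. While the overlap is small, this gives, up to small errors and for $b=0$,
\[
\Gamma_0(t,s)\,\|\theta_s\|\ \le\ \|\theta_t\|\ \le\ \|\theta_0\|\prod_{u<t}\rho_0(\hat\nu_u),
\]
where $\Gamma_0$ is the response function. The first inequality prevents GD from lingering at an unstable state. The second prevents it from spending a positive fraction of its time at strictly stable states.

To use these inequalities for $A\log d$ steps, we build a mean-field trajectory that shadows GD. At each step a ridge regression absorbs into the shadow the part of the error that lies along the past iterates. The remaining error feels only the bulk edge of the Hessian, and not its possible outliers. By the first inequality, it grows subexponentially.

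\paragraph{What is not proved ---}
Theorem \ref{thm:fail} does not exclude recovery after a number of steps much larger than $\log d$. We do not identify a single threshold for $b=0$ at finite $\alpha$, and Theorem \ref{thm:rec}(ii) is limited to $k=1$. The range $\alpha<3$, which contains the synthetic experiments of \cite{XKZ}, is not covered. We make no claim about their AMP algorithm.

\appendix

\section{Proof of Theorem \ref{thm:gap}}\label{app:gap}
Put $F_\nu(\chi)=\kappa_\nu(\chi)+1/(\alpha\chi)$ and $\sJ=D/(1-\chi D)$. The function $F_\nu$ is strictly convex, its minimum over $(0,\bar\chi]$ is $e_0(\nu)$, and $F_\nu'=\E\sJ^2-1/(\alpha\chi^2)$. By Cauchy--Schwarz and $\alpha\ge3$,
\begin{equation}\label{eq:chi}
F_\nu'(\chi)\le0\quad\Longrightarrow\quad\chi F_\nu(\chi)\le\alpha^{-1/2}+\alpha^{-1}<0.96\,\bar\chi .
\end{equation}
If $e_0(\nu)=1$, the minimizer $\chi_\nu$ is therefore interior, and $\alpha\chi_\nu^2\E\sJ^2=1$ with $\sJ$ evaluated at $\chi_\nu$. As the minimizer is unique, $e_\lambda(\nu)=1$ if and only if $\alpha\lambda^2\chi_\nu\E\sJ\le1$. Hence
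\begin{equation}\label{eq:lc}
\alpha\lambda_c(\nu)^4=1+\frac{\operatorname{Var}\sJ}{(\E\sJ)^2},
\end{equation}
which is finite and continuous on $\cS$.

The set $\cS$ is compact, by tightness of $(q,G,U)$ and Fatou's lemma. That it is non-empty is shown after Proposition \ref{prop:marg}. Suppose that $D$ is constant for some $\nu\in\cS$. Then $|\sqrt qG+U|$ is constant, so $q/3\ge\E U^2\ge q\operatorname{Var}|G|=q(1-2/\pi)$. This forces $q=0$ and $\nu=\delta_1$, although $e_0(\delta_1)>1$. Thus $\operatorname{Var}\sJ>0$ on $\cS$, and compactness gives $\BBP<\lambda_-\le\lambda_+<\infty$.

Now let $\alpha\to\infty$; all estimates are uniform over $\cS$. By \eqref{eq:chi}, $\chi_\nu\le\alpha^{-1/2}+\alpha^{-1}$, so $\sJ=D+\chi_\nu D^2+O(1/\alpha)$. The identity $\alpha\chi_\nu^2\E\sJ^2=1$ then gives $\chi_\nu\sim\alpha^{-1/2}$ and $\E D^2\to1$. From $F_\nu(\chi_\nu)=1$ we get $\E(1-D)\sim2\alpha^{-1/2}$. Since $\tanh^2$ is $1$-Lipschitz,
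\[
\|1-D-\tanh^2(\sqrt qG)\|_{L^2}\le\sqrt{q/\alpha}.
\]
It follows in turn that $q\to0$, that $q\sim2\alpha^{-1/2}$, and that the right side is $o(q)$. Hence $\operatorname{Var}D\sim2q^2\sim8/\alpha$. The map $D\mapsto\sJ$ has derivative $1+o(1)$, and $\E\sJ\to1$. So \eqref{eq:lc} equals $1+(8+o(1))/\alpha$. \qed

\section{Response functions}\label{app:resp}
In the remaining appendices, $c$ and $C$ are positive constants that may depend on the fixed parameters and on $A$.

Let $(D_t)_{0\le t\le T}$ be any process with values in $[0,1]$ and marginals $\nu_t$, and let $\beta_t\in[1/3,1]$ be numbers. Matrices act on the time index, and $D$ also denotes $\operatorname{diag}(D_t)$. Let $P$ be the strictly lower triangular matrix such that $x=Py$ means $x_0=0$ and $x_{t+1}=\beta_t[(1-\eta)x_t+\eta y_t]$. Define, row by row,
\begin{equation}\label{eq:dyson}
R=P(I+KR),\qquad J=D(I+\alpha^{-1}RJ),\qquad K=\E J .
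\end{equation}
These matrices have non-negative entries, and $J\le(I-R/\alpha)^{-1}$ entrywise. Let $\Gamma_\lambda(\cdot,s)$ be the sequence $x$ that vanishes before time $s$, has $x_s=1$, and satisfies for $t\ge s$
\begin{equation}\label{eq:Gam}
x_{t+1}=\beta_t\big[(1-\eta)x_t+\eta(1+\lambda^2)(Kx)_t\big].
\end{equation}
Then $R_{ts}=\eta\beta_s\Gamma_0(t,s+1)$. By non-negativity,
\begin{equation}\label{eq:super}
\Gamma_\lambda(t,u)\ge\Gamma_\lambda(t,s)\Gamma_\lambda(s,u)\qquad(u\le s\le t).
\end{equation}
By induction, $\Gamma_\lambda(t,s)$ is a polynomial with non-negative coefficients in the joint moments of $D_s,\dots,D_{t-1}$. With $V_1,V_2,\dots$ independent copies of $V=\alpha^{-1/2}RJ$, put
\[
r=\Gamma_0(\cdot,0),\qquad\Pi_\lambda(t,s)=\prod_{s\le u<t}\beta_u\rho_\lambda(\nu_u),\qquad\Sigma_t(x)^2=\sum_{j\ge1}\E(V_1\cdots V_jx)_t^2 .
\]

\begin{lemma}\label{lem:fock}
(a) We have $\Gamma_\lambda\le\Pi_\lambda$ and $r_t^2+\Sigma_t(r)^2\le\Pi_0(t,0)^2$. For every sequence $x$, $\Sigma_t(x)\le3\sum_{s<t}\Pi_0(t,s+1)|x_s|$.

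(b) For $0<\epsilon\le1$, $(I-R/\alpha)^{-1}_{ts}\le C\epsilon^{-1}e^{C\epsilon(t-s)}\Pi_0(t,s)$.

(c) Let $\tilde R,\tilde J,\tilde K$ solve \eqref{eq:dyson} with the same $D$ and another strictly lower triangular matrix $\tilde P$. Put $B=(T+2)\max\Pi_0$. Then $\|\tilde R-R\|+\|\tilde J-J\|\le B^C\|\tilde P-P\|$ whenever the right side is at most one.
\end{lemma}

\begin{proof}
We use the Fock space model of free Poisson variables (see \cite{NS}). Let $\mathbf P$ be the law of the process, let $\mathcal F=\bigoplus_{j\ge0}L^2(\mathbf P^{\otimes j})$, and let $\Omega$ be the unit vector of level $0$. Put $\varsigma_1=\sqrt{1+\lambda^2}$, and $\varsigma_j=1$ for $j\ge2$. Define $(\cX\Psi)^0=0$ and
\[
(\cX\Psi)^j=\varsigma_j\Psi^{j-1}(\omega_2,\dots,\omega_j)+\alpha^{-1/2}\Psi^j(\omega_1,\dots,\omega_j),\qquad\cA_t=\cX^*D_t(\omega_1)\cX .
\]
Cauchy--Schwarz gives, for real $y,y'$,
\begin{equation}\label{eq:CS}
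D_t(y+y')^2\le\frac{D_t}{1-\chi D_t}\,y^2+\frac{y'^2}\chi .
\end{equation}
Applying this on each level yields $0\preceq\cA_t\preceq e_\lambda(\nu_t)$.

(a) Given $x$, define a sequence $(\Psi_t)$ in $\mathcal F$ by $\Psi^0=x$ and $\Psi^j=\varsigma_jV(\omega_1)\Psi^{j-1}(\omega_2,\dots,\omega_j)$. By \eqref{eq:dyson}, $D(\cX\Psi)^j=\varsigma_jJ(\omega_1)\Psi^{j-1}$. Therefore
\begin{equation}\label{eq:fock}
(\cA\Psi)^0=(1+\lambda^2)Kx,\qquad P(\cA\Psi)^j=\varsigma_j\alpha^{-1/2}P(KR+I)J(\omega_1)\Psi^{j-1}=\Psi^j\quad(j\ge1).
\end{equation}
So $\Psi_{t+1}-\beta_t(1-\eta+\eta\cA_t)\Psi_t$ is a multiple of $\Omega$, and it vanishes when \eqref{eq:Gam} holds. For $x=\Gamma_\lambda(\cdot,s)$ we have $\Psi_s=\Omega$, hence $\|\Psi_t\|\le\Pi_\lambda(t,s)$. This gives the first two bounds. For the third, take $\lambda=0$ and project on $\Omega^\perp$. Since $e_0\le3$, we get $\Sigma_{t+1}(x)\le\beta_t\rho_0(\nu_t)\Sigma_t(x)+3|x_t|$.

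(b) Replace the whole process $D$ by the constant $1$ with probability $\epsilon$, and mark the new objects with a prime. Then $R'\ge R$ and $e_0(\nu_t')\le e_0(\nu_t)+20\epsilon$. Also $\Gamma_0'(t+1,s)\ge\eta\beta_tK'_{ts}\ge\eta\beta_t\epsilon(I-R/\alpha)^{-1}_{ts}$. Apply (a) and $\rho_0\ge1/\alpha$.

(c) The identities \eqref{eq:fock} hold for $\tilde P$ as well. With $\lambda=0$ they give $\tilde R=\Omega^*(I-\tilde P\cA)^{-1}\tilde P\,\Omega$. The bound on $\cA_t$ gives $\|(I-P\cA)^{-1}\|\le B^C$, so a Neumann series bounds $\tilde R-R$. Next, $\tilde J=D(I-\tilde RD/\alpha)^{-1}$, and $\|(I-RD/\alpha)^{-1}\|\le B^C$ by (b) with $\epsilon=1/(T+1)$. A second Neumann series bounds $\tilde J-J$.
\end{proof}

Write $\Gamma^\nu_\lambda(\ell)$ for $\Gamma_\lambda(\ell,0)$ when $\beta_t\equiv1$ and the process is constant in time, with law $\nu$.

\begin{lemma}\label{lem:frozen}
Let $\epsilon>0$. For every large enough power of two $\ell$, we have $\Gamma_\lambda^\nu(\ell)^{1/\ell}\ge\rho_\lambda(\nu)-\epsilon$ for all $\nu$ with $e_\lambda(\nu)\ge0.97$.
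\end{lemma}

\begin{proof}
By \eqref{eq:super}, $\Gamma_\lambda^\nu(\ell)^{1/\ell}$ has a limit, which we write as $1-\eta+\eta z_0$. All matrices are now Toeplitz. For $z>\max(z_0,0.96)$, evaluate their generating functions, marked by hats, at $(1-\eta+\eta z)^{-1}$. Then $\hat P=1/z$. The function $\chi(z)=\hat R/\alpha$ is finite, continuous and strictly decreasing, and it tends to $0$ at infinity.

While $\chi(z)\le\bar\chi$, \eqref{eq:dyson} gives $\hat K=\kappa_\nu(\chi(z))$ and $z=F_\nu(\chi(z))$. If $\chi(z)$ reached $\bar\chi$, then $F_\nu$ would decrease on $(0,\bar\chi]$ with $F_\nu(\bar\chi)>0.96$, contradicting \eqref{eq:chi}. So these identities hold for all our $z$. Finiteness of $\hat\Gamma_\lambda$ and \eqref{eq:Gam} give $(1+\lambda^2)\hat K<z$. Hence $e_\lambda(\nu)\le z$, and so $e_\lambda(\nu)\le\max(z_0,0.96)$.

This proves the claim for each $\nu$. Along powers of two, $\Gamma_\lambda^\nu(\ell)^{1/\ell}$ is non-decreasing, and it is continuous in $\nu$. Dini's argument gives uniformity.
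\end{proof}

\section{Mean-field description up to time $A\log d$}\label{app:mf}

\subsection{Rescaled dynamics}
Fix $T=\lfloor A\log d\rfloor$. On $\R^n$ we use the scalar product $\frac1n\sum_\mu y_\mu y_\mu'$ and its norm. Split the data matrix into the column $a_\mu=\ip{\bx_\mu}v$ and an independent standard Gaussian matrix $Z\in\R^{n\times(d-1)}$, whose adjoint is $Z^*=Z^\top/n$. With high probability $\|a\|\le C$ and $\|Z\|^2\le e_0(\delta_1)+d^{-1/3}<2.5$. Put
\[
\sigma_t=(\rho_0^\circ)^{-(t_0-t)_+},\qquad\beta_t=\sigma_t/\sigma_{t+1},\qquad\phi_t(y)=\tanh(\sigma_ty)/\sigma_t .
\]
If $b=0$ then $\sigma_t=\beta_t=1$. Write $\theta_t^i=\sigma_t(m_t^i,w_t^i)$, the first coordinate being along $v$. We omit the index $i$ when only one unit is involved. With $y_t=Zw_t+am_t$ and $h_t=\phi_t(y_t)$, \eqref{eq:GD} becomes
\begin{equation}\label{eq:dyn}
\begin{aligned}
w^i_{t+1}&=\beta_t\big[(1-\eta)w^i_t+\eta Z^*h^i_t-\eta\textstyle\sum_{j\ne i}S_t^{ij}w_t^j\big],\\
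m^i_{t+1}&=\beta_t\big[(1-\eta)m^i_t+\eta\ip a{h^i_t}-\eta\textstyle\sum_{j\ne i}S_t^{ij}m_t^j\big].
\end{aligned}
\end{equation}
By Taylor expansion, $S^{ij}=\ip{\theta^i}{\theta^j}+O(\max_{i'\ne j'}\ip{\theta^{i'}}{\theta^{j'}}^2)$. Everything in this appendix also holds if $m_0$ is replaced by a deterministic value of size $o(1)$.

Let $\psi$ be the increasing map that sends $\mathcal N(0,1)$ to the law of $a_\mu$. It is odd and smooth, and $c\le\psi'\le C$. Indeed, it is linear if $P_u$ is Gaussian. If $P_u$ is bounded, then $\psi(x)=x+O(1)$, and $\psi'(x)$ is a ratio of two hazard rates that both equal $x+O(1)$ as $x\to\infty$. Put $\bG_0=\psi^{-1}(a)$.

\begin{lemma}\label{lem:cond}
Suppose that $N=O(\log d)$ products $Zx$ and $N$ products $Z^*y$ are computed adaptively. Let $(\be_j)$ and $(\bff_j)$ be the Gram--Schmidt bases of the queries, where a redundant query is replaced by a new direction. There are independent vectors $\bG_j\sim\mathcal N(0,I_n)$ and $\Xi_j\sim\mathcal N(0,\frac\alpha nI_{d-1})$, $1\le j\le N$, independent of $(a,\Theta_0)$, with the following properties. Each is revealed with its query, and later queries may depend on it. With $\cG=\sum_j\bG_j\ip{\be_j}\cdot$ and $\cH=\sum_j\Xi_j\ip{\bff_j}\cdot$, with high probability,
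\[
Z=\cG+\alpha^{-1/2}\cH^*\ \text{ on }\operatorname{span}(\be_j),\qquad Z^*=\cG^*+\alpha^{-1/2}\cH\ \text{ on }\operatorname{span}(\bff_j),
\]
up to errors of operator norm $(\log d)^Cd^{-1/2}$.
\end{lemma}

\begin{proof}
Given the past, the compression of $Z$ to the complements of the earlier queries is standard Gaussian \cite{Bol,BM}. Let $\bG_j$ be $Z\be_j$ with its component along the earlier $\bff_l$ replaced by fresh Gaussian noise. Define $\Xi_j$ from $\sqrt\alpha Z^*\bff_j$ in the same way. Each has the stated law given the past, and
\[
(\cG+\alpha^{-1/2}\cH^*-Z)\be_j=\sum_{\bff_l\text{ before }\be_j}\ip{\bff_l}{\bG_j}\bff_l+\sum_{\bff_l\text{ after }\be_j}\alpha^{-1/2}\ip{\Xi_l}{\be_j}\bff_l .
\]
Every coefficient here is $\mathcal N(0,1/n)$. The statement for $Z^*$ is symmetric.
\end{proof}

With high probability, the vectors $\Xi_j$ and $w_0^i/\|w_0^i\|$ are also orthonormal up to $d^{-1/2}\log d$, and $\|\bG_j\|_\infty\le\log d$.

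\subsection{The shadow trajectory}
Fix $\xi\in(0,1/4]$. From now on $\E$ integrates only over an auxiliary standard Gaussian vector $\omega=(G_0,\dots,G_N)$, with all data-dependent coefficients held fixed. Let $\omega_\mu$ be the $\mu$-th row of $(\bG_0,\dots,\bG_N)$, and write $G(x)=\sum_{j\ge1}G_j\ip{\be_j}x$.

For each unit, start from $\tw_0=g_{-1}=w_0$. Suppose that $\tw_t=\tilde p_tw_0+\sum_{0\le s<t}\tilde P_{ts}g_s$ has been defined. Query $w_t$ and $\tw_t$, and set
\begin{equation}\label{eq:Y}
Y_t=G(\tw_t)+\psi(G_0)m_t+\alpha^{-1}(\tilde RH)_t,\qquad H_t=\phi_t(Y_t),\qquad D_t=\phi_t'(Y_t).
\end{equation}
Here $\tilde R,\tilde J,\tilde K$ solve \eqref{eq:dyson} with $\tilde P$; row $t$ of $\tilde R$ involves only the earlier $D_s$. Put $\tilde y_t=(Y_t(\omega_\mu))_\mu$ and $\tilde h_t=\phi_t(\tilde y_t)$. Query $h_t$ and $\tilde h_t$, and let $g_t=Z^*\tilde h_t$. Then solve the ridge regression
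\begin{equation}\label{eq:ridge}
(\delta_{t+1}^i)^2=\min_{\mathbf c}\Big\|E_{t+1}-\sum_{s=-1}^t\mathbf c_sg_s\Big\|^2+d^{-2\xi}|\mathbf c|^2,\qquad E_{t+1}=w_{t+1}-\beta_t[(1-\eta)\tw_t+\eta g_t].
\end{equation}
Set $\tw_{t+1}=\beta_t[(1-\eta)\tw_t+\eta g_t]+\sum_s\mathbf c_sg_s$. This defines $\tilde p_{t+1}$ and the next row of $\tilde P$. We continue up to time $T+1$.

Let $\Delta_t=w_t-\tw_t$, $\delta_0^i=0$ and $\delta_t^2=\sum_i(\delta_t^i)^2$. The normal equations $\ip{\Delta_{t+1}}{g_s}=d^{-2\xi}\mathbf c_s$ give
\begin{equation}\label{eq:normal}
\|\Delta_{t+1}\|\le\delta^i_{t+1},\quad|\mathbf c|\le d^\xi\delta^i_{t+1},\quad|\ip{\Delta_{t+1}}{g_s}|\le d^{-\xi}\delta^i_{t+1}\ \ (s\le t),\quad\ip{\Delta_{t+1}}{E_{t+1}}=(\delta^i_{t+1})^2 .
\end{equation}
The symbols $R,J,K,\Gamma,\Pi,\nu_t$ without a tilde refer to Appendix \ref{app:resp}, for the process $D$ of \eqref{eq:Y} and the matrix $P$. Put
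\[
q_t=\|\tw_t\|^2,\qquad\bar m_t=\max_{i,\,s\le t}|m_s^i|,\qquad\er_t=d^{-1/2}+\mathbf 1_{k\ge2}\,\bar m_t^2 .
\]
Call $t\le T$ \emph{admissible} if $\bar m_t\le d^{-\xi}$. When $k=1$ and $b=0$, also call $t$ admissible if $\min_{s\le t}(\pm m_s)\ge-d^{-\xi}$ for one choice of sign. Admissible times form an initial segment, on which $\er_t\le2d^{-2\xi}$.

Let $\gamma>0$ be small in terms of $A$ and $\xi$, and put $t_1=\lceil(1+\gamma)t_0\rceil$. We write $x\prec y$, or $x=O_\prec(y)$, if $\|x\|\le d^{C\gamma}y$ for large $d$, with $C$ independent of $\gamma$ and of the time.

\begin{proposition}\label{prop:main}
With high probability, the following hold for every admissible $t$ and every unit.
\begin{itemize}[noitemsep]
\item[(a)] $e_0(\nu_s)\le1+\gamma$ for all but $C_\gamma$ times $s\in[t_1,t]$.
\item[(b)] $\delta_t$, $\|y_t-\tilde y_t\|$, and $|S_t^{ij}|$, $|\ip{w_t^i}{w_t^j}|$ for $i\ne j$, are $\prec\er_t$. Also $\dist(\nu_t,\hat\nu_t)=o(1)$.
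\item[(c)] $q_t\ge d^{-o(1)}$, and $q_t\ge c$ if $t\ge t_1$.
\item[(d)] $\sqrt{q_t}\le C\,\Pi_0(t,0)+C\sum_{s<t}\Pi_0(t,s+1)|m_s|+d^{-\xi/8}$.
\end{itemize}
The constants $c$ and $C$ do not depend on $\gamma$.
\end{proposition}

\begin{proof}
\emph{Step 0: uniform law of large numbers.} The functions \eqref{eq:Y} are determined by $O(T^2)$ parameters: the coordinates of the $\tw_s$, the $m_s$, and the entries of $\tilde R$. Let $f$ be a monomial of degree at most two in $(\psi(G_0),G_1,\dots,G_N)$, multiplied by $H_s^i$, by $H_s^iH_u^j$, or by $D_s^i/(1-\chi D_s^i)$. With high probability,
\begin{equation}\label{eq:lln}
\frac1n\sum_\mu f(\omega_\mu)-\E f\prec d^{-1/2},
\end{equation}
simultaneously for all such $f$, all $\chi\le\bar\chi$, and all parameters bounded by $d$ for which the $Y$'s involved are $\prec|\omega|$.

To see this, restrict to $\|\omega\|_\infty\le\log d$, whose complement has superpolynomially small probability, and clip the factors $H$ in $f$ at $d^{C\gamma}$. Then $f\prec1$, and $f$ is $d^{O(T)}$-Lipschitz in the parameters. Apply Hoeffding's inequality on a net of cardinality $\exp O(T^3\log d)$.

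The rest of the proof is deterministic. Call $s$ \emph{$(\ell,\epsilon)$-quiet} if $s\ge t_1+\ell$ and $\|\Theta_u-\Theta_s\|_F\le\epsilon$ for all $u\in[s-\ell,s]$. The constants $\ell,\epsilon$ are chosen in Step 4 and depend on $\gamma$. Our induction hypothesis at an admissible time $t$ is:
\begin{itemize}[noitemsep]
\item $\delta_s\le d^{-3\xi/2}$ for $s\le t$;
\item for $s<t$, $|S_s^{ij}|\le d^{-\xi}$ for $i\ne j$, and $\max_ie_0(\nu^i_s)\le1+\gamma$ if $s$ is quiet.
\end{itemize}
It holds at $t=0$. Below, all matrices are restricted to times at most $t$.

\emph{Step 1: a priori bounds.} For $s<t_0$, \eqref{eq:dyn} and $|\phi_s(y)|\le|y|$ give $\|w_{s+1}\|\le(1+d^{-1/3})\|w_s\|+O(d^{-\xi})$. For $s\ge t_0$ we have $\|h_s\|\le1$, so $\|w_{s+1}\|\le(1-\eta)\|w_s\|+1.6\eta$. Thus
\begin{equation}\label{eq:bdd}
|m_s|\le C,\qquad q_s\le\max(\bar q,3)+o(1),\qquad q_s\le3\ \text{ for }s\ge t_0+C .
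\end{equation}
Let $\mathcal L_1$ be \eqref{eq:L} for a single unit. Since $\mathcal L_1+\frac12\|\cdot\|^2$ is convex and $\eta\le1$,
\[
\mathcal L_1(\theta_{s+1})\ge\mathcal L_1(\theta_s)+\tfrac12\|\theta_{s+1}-\theta_s\|^2-O(d^{-\xi}).
\]
So $\sum_{s<t}\|\Theta_{s+1}-\Theta_s\|_F^2\le C$. For any $(\ell,\epsilon)$, all but $C_{\ell,\epsilon}$ times in $[t_1,t]$ are therefore quiet.

The factor $\beta_u\max_i\rho_0(\nu_u^i)$ is always at most $3$. It is at most $1$ for $u<t_0$, and at most $1+\gamma$ at quiet times $u<t$. Its product over any subinterval of $[0,t]$ is thus $\prec1$. By \eqref{eq:normal}, the ridge coefficients are at most $d^{-\xi/2}$, so $\tilde P-P\prec d^{-\xi/2}$. Put $\tilde r=(I+\tilde R\tilde K)\tilde p$, which equals $r$ when all ridge coefficients vanish. Lemma \ref{lem:fock} gives, uniformly in $\omega$,
\begin{equation}\label{eq:kern}
R,\ J,\ \Sigma_s(\mathbf 1)\prec1,\qquad\tilde R-R,\ \tilde J-J,\ \tilde r-r\prec d^{-\xi/2}.
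\end{equation}
The Jacobian of $H$ with respect to the field $G(\tw)+\psi(G_0)m$ is $\tilde J$, and that of $Y$ is $I+\tilde R\tilde J/\alpha$. Since $Y$ is odd in $\omega$, we get $Y_s\prec|\omega|$, and \eqref{eq:lln} applies.

\emph{Step 2: the shadow solves the mean-field equations.} By \eqref{eq:lln} and Gaussian integration by parts, $\cG^*\tilde h_s=(\tilde K\tw)_s+O_\prec(d^{-1/2})$. Lemma \ref{lem:cond} then gives $g=\tilde K\tw+\alpha^{-1/2}\cH\tilde h+O_\prec(d^{-1/2})$. Insert this in $\tw=\tilde pw_0+\tilde Pg$, and use $(I-\tilde P\tilde K)^{-1}=I+\tilde R\tilde K$, to obtain
\[
\tw_s=\tilde r_sw_0+\alpha^{-1/2}\cH(\tilde R\tilde h)_s+O_\prec(d^{-1/2}).
\]
Now use the near orthonormality of the $\Xi_j$ and the normalized $w_0^i$. Applying $\cH^*$ and Lemma \ref{lem:cond} gives $Z\tw_s+am_s=\tilde y_s+O_\prec(d^{-1/2})$, that is,
\begin{equation}\label{eq:ydiff}
y_s-\tilde y_s=Z\Delta_s+O_\prec(d^{-1/2}).
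\end{equation}
With \eqref{eq:lln}, this shows that $\dist(\nu_s,\hat\nu_s)=o(1)$. Taking scalar products instead, and writing $\sC^{ij}_{su}=\ip{\tw_s^i}{\tw_u^j}$, we get
\begin{equation}\label{eq:cov}
\sC^{ij}=\mathbf 1_{i=j}\,q_0\tilde r\tilde r^\top+\alpha^{-1}\tilde R^i\,\E[H^iH^{j\top}]\,\tilde R^{j\top}+O_\prec(d^{-1/2}).
\end{equation}

\emph{Step 3: positivity.} Let $\omega'=p\,\omega+\sqrt{1-p^2}\,\omega''$, where $\omega''$ is an independent copy of $\omega$ and $p$ is uniform on $[0,1]$. The Gaussian covariance identity, used for positivity as in \cite{Pitt}, states that $\operatorname{Cov}(f_1,f_2)=\E[\nabla f_1(\omega)\cdot\nabla f_2(\omega')]$ for Lipschitz $f_1,f_2$. The $H_s$ are odd, hence centered, so
\begin{equation}\label{eq:HH}
\E[H^iH^{j\top}]=\E\Big[\tilde J^i(\omega)\big(\sC^{ij}+\psi'(G_0)\psi'(G_0')\,m^im^{j\top}\big)\tilde J^j(\omega')^\top\Big].
\end{equation}
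Define $\cM(M)=\E[V^i(\omega)MV^j(\omega')^\top]$. Let $\cM'$ be the same map with the extra weight $\psi'(G_0)\psi'(G_0')$. By \eqref{eq:kern}, \eqref{eq:cov} and \eqref{eq:HH},
\begin{equation}\label{eq:lin}
(I-\cM)\sC^{ij}=\mathbf 1_{i=j}\,q_0rr^\top+\cM'(m^im^{j\top})+O_\prec\big(d^{-1/2}+d^{-\xi/2}(\mathbf 1_{i=j}+\|\sC^{ij}\|+\bar m_t^2)\big).
\end{equation}
The map $\cM$ is nilpotent and preserves entrywise non-negativity. By Cauchy--Schwarz,
\[
\sum_{l\ge1}\cM^l(xx'^\top)_{su}\le\Sigma^i_s(x)\Sigma^j_u(x').
\]
Taking $x=x'=\mathbf 1$ shows that $(I-\cM)^{-1}\prec1$. We draw three conclusions from \eqref{eq:lin}.

First, $\sC^{ij}\prec\er_t$ for $i\ne j$. Hence $\ip{w^i_t}{w^j_t}$ and $S_t^{ij}$ are $\prec\er_t+\delta_t$, and so are at most $d^{-\xi}$ in absolute value.

Second, $q_t\le q_0(r_t^2+\Sigma_t(r)^2)+C\Sigma_t(|m|)^2+d^{-\xi/4}$. Lemma \ref{lem:fock}(a) turns this into (d).

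Third, admissibility gives $m_sm_u\ge-Cd^{-\xi}$. So all entries of $\sC^{ii}$ are at least $-O_\prec(d^{-\xi/2})$, and by \eqref{eq:HH} the same holds for $\E[HH^\top]$. Then \eqref{eq:cov} reads
\[
q_s=q_0r_s^2+\alpha^{-1}\sum_{u,u'}R_{su}R_{su'}(\E H_uH_{u'})_++O_\prec(d^{-\xi/2}).
\]
By \eqref{eq:super}, $r_{s'}\ge\Gamma_0(s',s)r_s$ and $R_{s'u}\ge\Gamma_0(s',s)R_{su}$. Consequently, for $s<s'\le t$,
\begin{equation}\label{eq:key}
q_{s'}\ge\Gamma_0(s',s)^2q_s-d^{-\xi/4},\qquad q_{s+1}\ge c\,\E H_s^2-d^{-\xi/4}.
\end{equation}

\emph{Step 4: no lingering at unstable states.} Since $\|y_s\|\le C$, we have $\E D_s\ge c$ and $\Gamma_0(s+1,s)\ge c$. Since $e_0(\delta_1)>1$, Lemma \ref{lem:frozen} gives $\ell_0$ with $\Gamma_0^{\delta_1}(\ell_0)\ge3$.

We first prove (c). For $u\le t_0-\log\log d$ we have $\E(1-D_u)=\sigma_u^2\E H_u^2=o(1)$. Cut this range into long blocks of fixed length, and use Lemma \ref{lem:frozen} and \eqref{eq:super}. This gives $\Gamma_0(s,0)\ge d^{-o(1)}$, and hence $q_s\ge d^{-o(1)}$, for $s\le t_0+\ell_0$. If $b=0$, then $q_s\ge c$ for these $s$.

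Now let $s\ge t_0+\ell_0$. If $\E H_u^2$ is below a small constant for all $u\in[s-\ell_0,s)$, then $\Gamma_0(s,s-\ell_0)\ge2$, so $q_s\ge2q_{s-\ell_0}$. Otherwise the two bounds in \eqref{eq:key} give $q_s\ge c$. This proves (c).

At an $(\ell,\epsilon)$-quiet time $s$, \eqref{eq:lln} and \eqref{eq:ydiff} give $\E(H_u-H_s)^2\le C\epsilon^2+o(1)$ for $u\in[s-\ell,s]$. Therefore, for our $\lambda$ and also for $\lambda=0$,
\begin{equation}\label{eq:quiet}
\Gamma_\lambda(s,s-\ell)=\Gamma_\lambda^{\nu_s}(\ell)+O_\ell(\epsilon)+o(1).
\end{equation}
By (c), \eqref{eq:bdd} and \eqref{eq:key}, $\Gamma_0(s,s-\ell)\le C_0$, with $C_0$ independent of $\gamma,\ell,\epsilon$. By Lemma \ref{lem:frozen}, choose $\ell$ so that $\Gamma_0^\nu(\ell)\ge C_0+2$ whenever $e_0(\nu)\ge1+\gamma$. Then choose $\epsilon$ so that the error in \eqref{eq:quiet} is below one. If $t$ is quiet, it follows that $e_0(\nu_t)\le1+\gamma$. This proves (a).

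\emph{Step 5: the residual feels only the bulk edge.} Write $h_t-\tilde h_t=\bar D(y_t-\tilde y_t)$, where $\bar D$ is the diagonal matrix of secant slopes of $\phi_t$. For $x=(x^1,\dots,x^k)$ define the quadratic form
\[
\ip x{\cB x}=\sum_i\Big[(1-\eta)\|x^i\|^2+\eta\ip{Zx^i}{\bar D^iZx^i}\Big]-\eta\sigma_t^2\sum_{i<j}\big(\ip{x^i}{\tw_t^j}+\ip{\tw_t^i}{x^j}\big)^2 .
\]
By \eqref{eq:dyn}, \eqref{eq:ydiff}, the expansion of $S^{ij}$, and $\sC^{ij}\prec\er_t$,
\begin{equation}\label{eq:E}
E_{t+1}=\beta_t\cB\Delta_t+O_\prec(\er_t)+O(\delta_t^2).
\end{equation}
The $\tw_t^j$ are nearly orthogonal, so the last sum in $\cB$ is at most $(2\max(\bar q,3)+o(1))\|x\|^2$. Assumption \ref{ass} then gives $\cB\succeq0$.

Fix a unit, and let $(x,\delta)$ be $(\Delta_t^i,\delta_t^i)$ or $(\Delta_{t+1}^i,\delta_{t+1}^i)$. The vector $x$ lies in the span of the queries. By \eqref{eq:normal}, $|\ip x{\tw_s}|\le CTd^{-\xi}\delta$ for $s\le t$. Let $\chi$ attain $e_0(\nu_t)$, and put $\sJ(D)=D/(1-\chi D)$. Lemma \ref{lem:cond} and \eqref{eq:CS} give
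\[
\ip{Zx}{\bar DZx}\le\ip{\cG x}{\sJ(\bar D)\cG x}+\frac{1+o(1)}{\alpha\chi}\|x\|^2 .
\]
We have $\|\cG x\|_\infty\le\|x\|\log^2d$ and $|\bar D_\mu-D_t(\omega_\mu)|\le|y_{t,\mu}-\tilde y_{t,\mu}|$. By \eqref{eq:ydiff} and \eqref{eq:lln}, the first term is therefore $\E[\sJ(D_t)G(x)^2]+o(\delta^2)$. Integration by parts gives
\[
\E[\sJ(D_t)G(x)^2]=\kappa_{\nu_t}(\chi)\|x\|^2+\E[G(x)\,\partial_x\sJ(D_t)],\qquad\partial_x=\textstyle\sum_j\ip{\be_j}x\,\partial_{G_j}.
\]
Here $\partial_xY_t=\sum_s(I+\tilde R\tilde J/\alpha)_{ts}\ip x{\tw_s}\prec d^{-\xi}\delta$. Altogether, $\ip{Zx}{\bar DZx}\le(e_0(\nu_t)+o(1))\delta^2$.

Take the scalar product of \eqref{eq:E} with $\Delta_{t+1}$. The last identity in \eqref{eq:normal} and Cauchy--Schwarz for $\cB$ yield
\[
\delta_{t+1}\le\big(\beta_t\max_i\rho_0(\nu_t^i)+o(1)\big)\delta_t+O_\prec(\er_t).
\]
The same inequality, with the same constants, holds at all earlier times. By the product bound of Step 1, $\delta_{s+1}\prec\er_s\le2d^{-2\xi}$ for all $s\le t$. This proves (b) and closes the induction.
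\end{proof}

The shadow does not depend on $\gamma$, which is arbitrary. From now on we therefore read the factors hidden in $\prec$ as $d^{o(1)}$.

\subsection{Marginality and the overlap equation}

\begin{proposition}\label{prop:marg}
For every $\epsilon>0$ there are $c_\epsilon,C_\epsilon>0$ such that, with high probability, every admissible $t\ge t_0$ with $\bar m_t\le c_\epsilon$ satisfies $\sum_{s=t_0}^t\dist(\nu_s,\cS)\le\epsilon t+C_\epsilon$.
\end{proposition}

\begin{proof}
We claim that $\Pi_0(t,t_0)\ge ce^{-\gamma t}$ if $\bar m_t\le c'\gamma$, for a small constant $c'$. If $b>0$, parts (c) and (d) of Proposition \ref{prop:main} give $\Pi_0(t,t_0)\ge\Pi_0(t,0)\ge d^{-o(1)}$. This suffices because $t\ge c\log d$.

If $b=0$, let $u\le t$ minimize $e^{\gamma u}\Pi_0(u,0)$. Then $\Pi_0(u,s)\le e^{-\gamma(u-s)}$ for all $s\le u$. Parts (c) and (d) at time $u$ give $c\le C\Pi_0(u,0)+C\bar m_t/\gamma+o(1)$. So $\Pi_0(u,0)\ge c$, and the claim follows from the choice of $u$.

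By part (a), the positive parts of $\log\rho_0(\nu_s)$, $t_0\le s\le t$, sum to at most $C\gamma t+C_\gamma$. The claim then bounds the negative parts, so
\[
\sum_{s=t_0}^t|e_0(\nu_s)-1|\le C\gamma t+C_\gamma .
\]
For $s\ge t_0+C$, write \eqref{eq:Y} as $Y_s=G(\tw_s)+U_s+\psi(G_0)m_s$. Then $q_s\le3$ by \eqref{eq:bdd}, and $\E U_s^2\le q_s/\alpha+o(1)$ by \eqref{eq:cov}. Consider any sequence of such laws $\nu_s$ along which $d\to\infty$, $m_s\to0$ and $e_0(\nu_s)\to1$. By tightness and Fatou's lemma, its limit points have the form \eqref{eq:S} and lie in $\cS$. So $\dist(\nu_s,\cS)\le\epsilon/2$ once $|m_s|$, $|e_0(\nu_s)-1|$ and $1/d$ are small enough. Taking $\gamma$ small and using Markov's inequality finishes the proof.
\end{proof}

For $\lambda=b=0$ and $k=1$, rotation invariance gives $\bar m_T\le d^{-\xi}$ with high probability. The argument just given then produces a point of $\cS$, which is therefore non-empty.

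Let $\tau(G_0)=\psi'(G_0)\E[\psi'(G_0')\mid G_0]$. Then $c\le\tau\le C$, and $\E\tau=\operatorname{Var}\psi(G_0)=1+\lambda^2$. Let row $t$ of the matrix $K^\star$ be that of $(1+\lambda^2)K$ if $\bar m_t\le d^{-\xi}$, and that of $\E[\tau J]$ otherwise.

\begin{proposition}\label{prop:m}
With high probability, for every admissible $t$ and every unit,
\begin{equation}\label{eq:m}
m_{t+1}=\beta_t\big[(1-\eta)m_t+\eta(K^\star m)_t\big]+f_{t+1},\qquad|f_{t+1}|\le d^{o(1)}\big(d^{-1/2}+d^{-\xi/2}\bar m_t\big).
\end{equation}
\end{proposition}

\begin{proof}
By Proposition \ref{prop:main}(b) and \eqref{eq:lln}, we may drop the $S$-terms in \eqref{eq:dyn} and replace $\ip a{h_t}$ by $\E[\psi(G_0)H_t]$, at a cost $\prec\er_t$. The covariance identity gives $\E[\psi(G_0)H_t]=\E[\tau(\tilde Jm)_t]$, and \eqref{eq:kern} replaces $\tilde J$ by $J$.

Suppose that $\bar m_t\le d^{-\xi}$. Setting $G_0=0$ changes $Y$, hence $D$ and $J$, by $O_\prec(\bar m_t|G_0|)$. Thus $\E[\tau J]=(1+\lambda^2)K+O_\prec(d^{-\xi})$.
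\end{proof}

\section{Proofs of the main theorems}

\subsection{Proof of Theorems \ref{thm:fail} and \ref{thm:marg}}
Take $\xi=\zeta/2$, and put $\Lambda_s=(\rho^\circ_\lambda/\rho^\circ_0)^{\min(s,t_0)}$. This sequence is non-decreasing and at most $d^{1/2-\zeta}$. Suppose that $\bar m_t\le d^{-\xi}$, as is the case at $t=0$.

Before $t_0$ we have $e_\lambda(\nu_u)\le e_\lambda(\delta_1)$. Since $\lambda\le\lambda_-$, we have $e_\lambda=1$ on $\cS$, so Proposition \ref{prop:marg} gives $\sum_{u=t_0}^t|e_\lambda(\nu_u)-1|=o(\log d)$. By Lemma \ref{lem:fock}(a),
\[
\Gamma_\lambda(s',s)\le d^{o(1)}\Lambda_{s'}/\Lambda_s\qquad(s\le s'\le t+1).
\]
Let $M=\max_{i,\,s\le t+1}|m_s^i|/\Lambda_s$. Solving \eqref{eq:m} gives $M\le d^{o(1)}(d^{-1/2}+d^{-\xi/2}M)$, so $M\le d^{-1/2+o(1)}$. Hence $\bar m_{t+1}\le d^{-\zeta+o(1)}\le d^{-\xi}$, with an $o(1)$ that does not depend on $t$.

By induction, all $t\le T$ are admissible and $\bar m_T\le d^{-\zeta+o(1)}$. By Proposition \ref{prop:main}, the $w_t^i$ have norms at least $d^{-o(1)}$ and polynomially small scalar products. This proves Theorem \ref{thm:fail}. Theorem \ref{thm:marg} follows from Proposition \ref{prop:marg} and $\dist(\nu_s,\hat\nu_s)=o(1)$. \qed

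\subsection{Proof of Theorem \ref{thm:rec}(i)}
Let $X$ be the data matrix and $M=(1-\eta)I+\eta X^*X$. For $\lambda>\BBP$, the two largest eigenvalues of $M$ tend to $\rho_\lambda^\circ$ and $\rho_0^\circ$. The top eigenvector $v_1$ satisfies $|\ip{v_1}v|\ge2c_1$ with high probability, for a constant $c_1>0$ \cite{BN}. The law of $X$ given $u=(u_\mu)$ is invariant under rotations of $\R^n$ that fix $u$. So $Xv_1$ is a multiple of $u$ plus a uniformly oriented vector orthogonal to $u$. With high probability it has bounded normalized $L^4$ norm, and $\|Xv_1\|_\infty\le\log d$.

While $\|\Theta_t\|\le1$, \eqref{eq:GD} reads $\theta^i_{t+1}=M_t^i\theta_t^i+O(\|\Theta_t\|^3)$. Here $M_t^i=M-\eta X^*\operatorname{diag}(1-\tanh(y)/y)X$ with $y=X\theta_t^i$, so $0\preceq M_t^i\preceq M$. As $1-\tanh(y)/y\le\min(1,|y|)$,
\[
\|(M_t^i-M)v_1\|\le C\iota_t,\qquad\iota_t=\min\big(\|\Theta_t\|\log d,\ \|\Theta_t\|^{1/2}\big).
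\]
Let $\mathsf x_t$ and $\mathsf r_t$ be the Frobenius norms of the parts of $\Theta_t$ along $v_1$ and orthogonal to $v_1$. Then
\[
\mathsf x_{t+1}\ge(\rho_\lambda^\circ-o(1))\mathsf x_t-C\iota_t(\mathsf x_t+\mathsf r_t),\qquad\mathsf r_{t+1}\le(\rho_0^\circ+o(1))\mathsf r_t+C\iota_t(\mathsf x_t+\mathsf r_t).
\]
Since $\lambda>\lambda_b$, there is $\epsilon>0$ such that $t'=\lfloor(1-\epsilon)t_0\rfloor$ satisfies $(\rho_\lambda^\circ/\rho_0^\circ)^{t'}\ge d^{1/2+\epsilon}$. For $t\le t'$, until the cone $\{\mathsf r\le c_1\mathsf x\}$ is reached, induction gives
\[
\mathsf r_t\le d^{-b+o(1)}(\rho_0^\circ)^t,\qquad\mathsf x_t/\mathsf r_t\ge d^{-1/2-o(1)}(\rho_\lambda^\circ/\rho_0^\circ)^t .
\]
Indeed, these bounds make $\iota_t$ polynomially small. They also bound $\iota_t\mathsf r_t/\mathsf x_t$ by a geometric sequence, which is polynomially small both at $t=0$, because $b>1/2$, and at $t=t'$.

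So the cone is reached by time $t'$, with $\|\Theta_t\|=o(1)$. As long as $\|\Theta_t\|$ is below a small constant, the cone is invariant and $\mathsf x_t$ grows geometrically. This constant is thus exceeded within $O(\log d)$ steps. At that time $|\Theta_t^\top v|\ge2c_1\mathsf x_t-\mathsf r_t\ge c_1\mathsf x_t\ge c$. \qed

\subsection{Proof of Theorem \ref{thm:rec}(ii)}
Here $k=1$ and $b=0$, and we take $\xi=1/4$. Put $L_{ts}=(1-\eta)\mathbf 1_{t=s}+\eta K^\star_{ts}\ge0$. Define $\Gamma^\star(t,s)$ as in \eqref{eq:Gam}, for the recursion $x_{t+1}=(Lx)_t$. It satisfies \eqref{eq:super}. Write $\Gamma_t=\Gamma^\star(t,0)$ and $z_t=m_t/\Gamma_t$. Solving \eqref{eq:m} gives
\begin{equation}\label{eq:z}
z_t=m_0+\sum_{s=1}^t\pi_t(s)\frac{f_s}{\Gamma_s},\qquad\pi_t(s)=\frac{\Gamma^\star(t,s)\Gamma_s}{\Gamma_t}\in[0,1].
\end{equation}
We show that $z$ is not too small at an early time, that $\Gamma_t$ grows exponentially, and that $z$ barely changes after that early time.

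\emph{Step 1: the initial overlap is not cancelled.} Let $t_2=\lfloor c_2\log d\rfloor$ with $c_2$ small. We claim that, with high probability,
\begin{equation}\label{eq:seed}
\bar m_{t_2}\le d^{-1/4},\qquad|z_{t_2}|\ge d^{-1/2-o(1)} .
\end{equation}
Let $\hat w_t,\hat y_t,\hat h_t$ be the iterates \eqref{eq:dyn} with $m$ held at zero, and let $\hat D_t=\operatorname{diag}(1-\hat h_t^2)$. They are independent of $a$, so $|\ip a{\hat h_t}|\le d^{-1/2}\log d$. For all $|m_0|\le d^{-1/3}$ simultaneously, Gronwall's inequality gives $|m_t|+\|w_t-\hat w_t\|\le C^td^{-1/3}$.

Define $\dot w_0=0$, $\dot y_t=Z\dot w_t+am_t$, and $\dot w_{t+1}=(1-\eta)\dot w_t+\eta Z^*\hat D_t\dot y_t$. Then $\dot y_t=\sum_{s\le t}m_sM_{ts}a$, where the matrices $M_{ts}$ depend only on $(Z,w_0)$ and have norm at most $C^{t-s}$. As $a$ has independent centered sub-Gaussian entries, $\|M_{ts}a\|_\infty\le C^{t-s}\log d$. Taylor's formula gives
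\[
\|h_t-\hat h_t-\hat D_t\dot y_t\|\le\|y_t-\hat y_t-\dot y_t\|+\|\dot y_t\|_\infty^2 .
\]
By Gronwall's inequality again, both sides are at most $C^{t+1}d^{-2/3}\log^2d$. Up to this error, $m$ solves an affine recursion whose coefficients $\ip a{\hat h_t}$ and $\ip a{\hat D_tM_{ts}a}$ do not depend on $m_0$. For small $c_2$, uniformly in $|m_0|\le d^{-1/3}$,
\begin{equation}\label{eq:aff}
m_{t_2}=A_0+A_1m_0+O(d^{-0.6}),\qquad|A_0|\le d^{-0.4},\qquad\max_{t\le t_2}\big(|m_t|+\|w_t-\hat w_t\|\big)\le d^{-1/4},
\end{equation}
where $A_0$ and $A_1$ depend only on $(Z,a,w_0)$.

Consider the auxiliary run with $m_0=d^{-1/3}$, and mark it by primes. Cut any interval $[s,t]\subset[0,t_2]$ into blocks of a large fixed length. By Proposition \ref{prop:marg}, all but $o(\log d)$ blocks end at a quiet time with $e_\lambda\ge e_0\ge0.97$. Lemmas \ref{lem:fock} and \ref{lem:frozen}, with \eqref{eq:super} and \eqref{eq:quiet}, give
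\[
\Gamma_\lambda'(t,s)=d^{o(1)}\Pi'_\lambda(t,s)\ge d^{-o(1)} .
\]
Then \eqref{eq:z} gives $|z'_t-d^{-1/3}|\le d^{o(1)}(d^{-1/2}+d^{-1/8}\max_s|z_s'|)$, so $z'_{t_2}\sim d^{-1/3}$. Comparing with \eqref{eq:aff}, $A_1\ge d^{-o(1)}\Pi'_\lambda(t_2,0)\ge d^{-o(1)}$.

By \eqref{eq:aff}, the laws $\nu_t$ of the auxiliary run and of the true run are at distance $o(1)$. Hence $\Pi'_\lambda(t_2,0)=d^{o(1)}\Pi_\lambda(t_2,0)\ge d^{-o(1)}\Gamma_{t_2}$. In the true run $m_0\sim\mathcal N(0,\bar q/d)$ is independent of $(A_0,A_1)$. With high probability, therefore, $|A_0+A_1m_0|\ge|A_1|d^{-1/2}/\log d$. This proves \eqref{eq:seed}.

\emph{Step 2: exponential growth.} Since $\lambda>\lambda_+$, we have $\min_{\cS}e_\lambda>1$. By Lemma \ref{lem:frozen} there is $\ell$ such that $\Gamma_\lambda^\nu(\ell)\ge3$ on a neighbourhood $\mathcal U$ of $\cS$. Put $\gamma_0=(\log2)/(2\ell)$ and $A=1/\gamma_0$. Let $\epsilon>0$ be small, and let $c_*>0$ be small in terms of $\epsilon$. The constants $c,C$ below depend on neither. Let $t_*$ be the last admissible time with $\bar m_{t_*}\le c_*$. By \eqref{eq:seed}, $t_*\ge t_2$.

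For $u<t_*$, admissibility and \eqref{eq:kern} show that $\partial_{G_0}H_u=\psi'(G_0)(\tilde Jm)_u$ has a fixed sign, up to $o(1)$. Therefore
\[
\E|\partial_{G_0}H_u|\le C\big|\E[\tau(\tilde Jm)_u]\big|+o(1)\le Cc_*+o(1),
\]
where the last bound comes from \eqref{eq:m}. By the Gaussian Poincar\'e inequality in $L^1$, $D_u=1-H_u^2$ is within $Cc_*+o(1)$ in $L^1$ of a variable independent of $G_0$. So $K^\star_{us}=(1+\lambda^2)K_{us}+O(c_*)+o(1)$ for $u-s\le\ell$.

With \eqref{eq:quiet}, this gives $\Gamma^\star(s,s-\ell)\ge2$ at every sufficiently quiet $s\le t_*$ with $\nu_s\in\mathcal U$. Let $\mathcal I$ be the set of the other times in $[0,t_*+1]$. By Proposition \ref{prop:marg}, $|\mathcal I|\le\epsilon T$. Go down from $t$ to $s$ by steps of length $\ell$ at times outside $\mathcal I$, and by steps of length one otherwise. Since $\Gamma^\star(u+1,u)\ge c$, we obtain
\begin{equation}\label{eq:grow}
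\Gamma^\star(t,s)\ge c\exp\big(2\gamma_0(t-s)-C_1|\mathcal I\cap[s,t]|\big),\qquad s\le t\le t_*+1 .
\end{equation}
In particular $\Gamma_t\ge d^{-C\epsilon}e^{2\gamma_0t}$ and $\bar m_t\le d^{C\epsilon}\Gamma_t\max_{s\le t}|z_s|$. Then \eqref{eq:m} and \eqref{eq:z} give first $\max_{s\le t_*+1}|z_s|\le d^{-1/2+C\epsilon}$, and next
\begin{equation}\label{eq:f}
|f_s|/\Gamma_s\le d^{-1/2+C\epsilon}\big(e^{-2\gamma_0s}+d^{-1/8}\big).
\end{equation}
Also, Lemma \ref{lem:fock}(b) and Proposition \ref{prop:main}(a) give $L_{ts}\le Ce^{\gamma_0(t-s)/2}$.

\emph{Step 3: the sign of the overlap is fixed early.} Consider the Markov chain that jumps from $t+1$ to $s\le t$ with probability $L_{ts}\Gamma_s/\Gamma_{t+1}$. Started at $t$, it visits $s$ with probability $\pi_t(s)$.

Call $u$ \emph{regular} if $C_1|\mathcal I\cap I|\le\gamma_0|I|$ for every interval $I\ni u$. By the Hardy--Littlewood maximal inequality, all but $C\epsilon T$ times are regular. Let $u$ be regular and $t>u$. The probability that the chain started at $t$ first enters $[0,u]$ at the point $s$ is
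\[
\sum_{u\le u'<t}\frac{\Gamma^\star(t,u'+1)L_{u's}\Gamma_s}{\Gamma_t}\le\pi_t(u)\sum_{u\le u'<t}\frac{L_{u's}}{\Gamma^\star(u'+1,u)\Gamma^\star(u,s)}\le C\pi_t(u)e^{-\gamma_0(u-s)/2}.
\]
We used \eqref{eq:super} and then \eqref{eq:grow}. Summing over $s$ shows that $\pi_t(u)\ge c$. The display also shows that the overshoot $u-s$ has an exponential tail.

Let $t_2\le t\le t_*+1$, and run independent chains from $t$ and from $t_2$ in rounds. In each round, let $u$ be the largest regular time not exceeding either position, and run both chains until they are in $[0,u]$. Given the past, they meet at $u$ with probability at least $c^2$. Otherwise the number of regular times used up is at most the larger overshoot. The total number of regular times used before they meet thus has an exponential tail.

For small $\epsilon$ there are at least $t_2/4$ regular times in $[t_2/2,t_2]$. So the chains meet in this interval with probability at least $1-d^{-c}$. Continuing them together gives $|\pi_t(s)-\pi_{t_2}(s)|\le d^{-c}$ for $s<t_2/2$. Combining this with \eqref{eq:z} and \eqref{eq:f},
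\[
|z_t-z_{t_2}|\le d^{-1/2-c+C\epsilon}\qquad(t_2\le t\le t_*+1).
\]
For small $\epsilon$ this is $o(|z_{t_2}|)$, by \eqref{eq:seed}. Hence $m_t$ has constant sign on $[t_2,t_*+1]$, and there $|m_t|\ge d^{-1/2-C\epsilon}e^{2\gamma_0t}$.

Since $e^{2\gamma_0T}\ge cd^2$, we must have $t_*<T$. By the constant sign and \eqref{eq:seed}, the time $t_*+1$ is admissible. The definition of $t_*$ then forces $|m_{t_*+1}|>c_*$. As $\|\theta_t\|\le C$ at all times, GD recovers the spike. \qed

\end{document}
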